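# Asymptotic Stochastic Dominance of the Gittins Rule in Experiments with Multiple Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker assigns treatments sequentially with discount factor $\beta$. For each treatment she holds an independent prior, which may average several sources. If she is neutral to ambiguity and risk, the Gittins rule is optimal. We show that the same rule nearly dominates every other rule in the second-order sense. Let $T=1/(1-\beta)$. Apply any nondecreasing, concave, 1-Lipschitz utility ex ante, either to the mean payoff given the parameters or to the realized payoff. Then no rule gains more than $C/(T\log T)$ per period, or $C/\log T$ in total. This holds for Gaussian outcomes when each prior is within constant factors of a Gaussian density. It also holds for Bernoulli outcomes, and for one-parameter exponential families on a compact parameter range, when prior densities are bounded above and below. The bound extends to max-min criteria over law-invariant sets of priors with bounded density ratios. Its rate cannot be improved for the Gittins rule, and with dogmatic sources the total gain can instead grow like $\log T$.

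## 1 Introduction

A policymaker who designs an adaptive experiment may have several sources of prior information without knowing which is externally valid. Finan and Pouzo (2024) propose averaging the sources, treatment by treatment, with weights updated by Bayes' rule. As they point out, averaging makes the policymaker indifferent to ambiguity. They leave open how to proceed if she is averse to it, and they ask for a criterion that is cautious but still responds to evidence.

Caution appears to be costly in two ways. A cautious policymaker discounts the favorable states that justify experimentation, so the design should depend on how cautious she is. Her worst-case prior also makes the treatments dependent, so the index theorem of Gittins and Jones (1974) does not apply to it. This paper shows that, for a patient policymaker and a broad class of ex ante criteria, both difficulties disappear.

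**Setup.** Subjects arrive one at a time and outcomes are discounted by $\beta$, so the effective number of subjects is $T=1/(1-\beta)$. Outcomes come from a one-parameter exponential family. The aggregated priors are independent across treatments and have densities that satisfy two-sided bounds. No smoothness is needed. Gaussian sources qualify when one of them is more diffuse than the rest.

**Performance Criteria.** We study two random payoffs. The first is the mean discounted outcome given the unknown parameters, and aversion to its dispersion is ambiguity aversion. The second is the realized discounted outcome, and aversion to its dispersion is risk aversion. Both are evaluated before the experiment starts. We report losses in total, that is, multiplied by $T$.

**Main Findings.** Under these assumptions, the ordinary Gittins rule is optimal up to a total loss of $C/\log T$, simultaneously for all nondecreasing, concave, 1-Lipschitz utilities of either payoff. For comparison, the total payoff is of order $T$ and the unavoidable cost of learning is of order $\log^2T$ (Lai, 1987; Chang and Lai, 1987). Tailoring the entire experiment to the policymaker's attitude is therefore eventually worth less than any fixed improvement in one subject's outcome.

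The result covers smooth ambiguity preferences with bounded slopes, conditional value at risk, and max-min over law-invariant sets of priors with bounded density ratios. When the means are bounded, it also covers Kullback–Leibler (KL) balls and multiplier preferences. A Bernoulli example shows that the rate $1/\log T$ is exact for the Gittins rule. Some condition on the prior is needed, because with two dogmatic sources the loss is at least of order $\log T$.

The proof starts from one observation. To first order, a cautious policymaker reweights states by a nonincreasing function of the largest mean. Such a reweighting is a mixture of *ceilings*, which are events of the form "no mean exceeds $q$." Conditioning on a ceiling preserves independence. We then show that knowing a ceiling is almost worthless.

**Contributions to the Literature.** The closest work studies bandits under ambiguity. Li (2019) develops a multiple-priors index and finds that ambiguity about an arm discourages experimenting with it. Kim and Lim (2016) and Caro and Das Gupta (2022) study robust index rules, which need not be optimal. Cohen and Treetanthiploet (2022) obtain an index theorem under a relaxed notion of optimality. These papers use recursive criteria and modify the index. We use ex ante criteria, leave the index unchanged, and compare it with all rules. Benyamine et al. (2026) examine when dynamic programming applies to ex ante criteria of this kind.

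For risk aversion, Denardo, Park and Rothblum (2007) prove an index theorem for exponential utility. Rigter, Lacerda and Hawes (2021) optimize conditional value at risk numerically. Our result is asymptotic, but one rule serves a whole class of utilities.

The Gittins index of a patient agent is studied by Chang and Lai (1987) and Russo (2021), and its finite-horizon version by Lattimore (2016). First-order Bayes optimality in this literature allows an error of $o(\log^2T)$. To our knowledge, a vanishing total loss under ambiguity or risk aversion has not been shown before. We borrow the prevailing charges of Weber (1992), the retirement problem of Whittle (1980), and the use of tests of power one (Robbins, 1970) to bound an index, as in Lattimore (2016).

**Organization of the Paper.** Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

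## 2 Setup

### 2.1 The Experiment

The policymaker (PM) has treatments $d\in\{0,\dots,M\}$, with $M\ge1$. Given $\theta=(\theta_0,\dots,\theta_M)$, outcomes are independent. Those of treatment $d$ have law $P_{\theta_d}$ with mean $\theta_d\in\Theta$, where $\Theta$ is an open interval. We write $\theta^*=\max_d\theta_d$. At each instance $t=0,1,\dots$ the PM assigns a treatment $D_t$ and observes its outcome $Y_t$. There is a single covariate cell.

### 2.2 The Policy Rule

A policy rule $\delta$ chooses $D_t$ from the observed history, possibly at random. Its realized and mean payoffs are
$$
\Pi_\delta=(1-\beta)\sum_{t\ge0}\beta^tY_t,\qquad v_\delta(\theta)=E[\Pi_\delta\mid\theta].
$$
Rules that stop experimenting and adopt one treatment are included. Experimenting has no cost beyond forgone outcomes.

### 2.3 The Learning Model

The PM's prior is $\mu=\prod_d\mu_d$, and expectations are taken under $\mu$ unless stated otherwise. If $\mu_d$ is the average of the sources' priors for treatment $d$, its posterior is the aggregated belief of Finan and Pouzo (2024), with weight $\alpha_t^o(d)$ on source $o$.

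**Assumption 1.** One of the following holds.

- **(G)** $\Theta=\mathbb R$ and $P_\theta=N(\theta,1)$. Each density $\mu_d$ lies between two positive multiples of one Gaussian density.
- **(B)** $\Theta=(0,1)$ and $P_\theta$ is Bernoulli. Each density $\mu_d$ is bounded away from zero and infinity.
- **(E)** $(P_\theta)$ is a one-parameter natural exponential family. $\Theta$ is bounded and its closure lies in the interior of the range of means. Each density $\mu_d$ is bounded away from zero and infinity on $\Theta$.

Case (G) holds for finitely many Gaussian sources, with any biases, if one has strictly the smallest precision. Case (B) holds for Beta sources with parameters at least one if a uniform source is among them.

For a stopping time $\tau$ of one treatment's outcomes, let $\langle\tau\rangle=\sum_{n<\tau}\beta^n=T(1-\beta^\tau)$. After $n$ outcomes of treatment $d$, its index is
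$$
G_{d,n}=\sup_{\tau\ge1}\frac{E_n[\theta_d\langle\tau\rangle]}{E_n\langle\tau\rangle},
$$
where $E_n$ is the posterior expectation and $\tau$ counts further outcomes. The **Gittins rule** $\delta^G$ assigns the treatment with the largest current index, breaking ties toward the lowest label. Its payoffs are $\Pi_G$ and $v_G$.

## 3 Analytical Results

Constants $c,C>0$ depend only on $M$, the outcome family and $\mu$. They do not depend on $\beta$, the competing rule or the utility.

### 3.1 The Value of a Ceiling

We first ask what the PM could gain from being told that no mean exceeds $q$.

**Proposition 3.1.** *Under Assumption 1, for every $T\ge2$, every $q\in\mathbb R$ and every rule $\delta$,*
$$
T\,E\big[(v_\delta-v_G)1\{\theta^*\le q\}\big]\le\frac{C}{\log T}.
$$

*Proof.* See Appendix C.

A patient PM abandons a treatment only after about $\log T$ unfavorable observations. By then, if the treatment is in fact better than its competitor, it is probably better by only about $1/\log T$. A ceiling therefore affects her decision only when the competitor lies within about $1/\log T$ of it.

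### 3.2 Stochastic Dominance

The next statement is the main result.

**Theorem 3.1.** *Under Assumption 1, for every $T\ge2$, every rule $\delta$, and every nondecreasing, concave, 1-Lipschitz $\phi:\mathbb R\to\mathbb R$,*
$$
\text{(i)}\quad E\phi(v_\delta)\le E\phi(v_G)+\frac{C}{T\log T},
\qquad
\text{(ii)}\quad E\phi(\Pi_\delta)\le E\phi(\Pi_G)+\frac{C}{T\log T}.
$$

*Proof.* See Appendix D.

Part (i) concerns the smooth ambiguity model of Klibanoff, Marinacci and Mukerji (2005), with risk neutrality given $\theta$. Part (ii) concerns expected utility. If the slope of $\phi$ lies in $[1/K,1]$, the total loss in certainty equivalents is at most $CK/\log T$.

We now turn to max-min and variational criteria (Gilboa and Schmeidler, 1989; Maccheroni, Marinacci and Rustichini, 2006). Let
$$
U(\delta)=\inf_{\pi\ll\mu}\{E_\pi v_\delta+J(\pi)\},
$$
where $J\ge0$ may be infinite and $J(\mu)=0$. We call $J$ *law invariant* if it depends only on the distribution of $d\pi/d\mu$ under $\mu$. The priors $\pi$ need not be independent across treatments.

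**Corollary 3.1.** *Let Assumption 1 hold, let $T\ge2$, and let $\delta$ be any rule.*

1. *Suppose $J$ is law invariant and $U(\delta^G)$ is unchanged when the infimum is restricted to $\pi\le K\mu$. Then $T\,[U(\delta)-U(\delta^G)]\le CK/\log T$.*
2. *In cases (B) and (E), $T\,[U(\delta)-U(\delta^G)]\le C'/\log T$ when $J$ is a fixed positive multiple of $\mathrm{KL}(\pi\|\mu)$, and also for max-min over a KL ball of fixed radius. Here $C'$ also depends on the multiple or the radius.*
3. *For $\alpha\in(0,1]$, the mean of the lowest $\alpha$-fraction of $\Pi_\delta$ exceeds that of $\Pi_G$ by at most $C/(\alpha T\log T)$.*

*Proof.* See Appendix D.

**Remark 3.1 (Caution and learning).** Let $\mu_t$ be the aggregated posterior and consider max-min over $\{\pi:\pi\le K\mu_t\}$. This set contains every profile $(o_d)_d$ of source posteriors with $\prod_d\alpha_t^{o_d}(d)\ge1/K$. The PM thus guards against all profiles that retain enough weight, and the set moves with the data. In cases (G) and (E), $\mu_t$ again satisfies Assumption 1. After any fixed history, continuing with $\delta^G$ therefore has vanishing total loss for the updated criterion. The constant depends on the history. $\triangle$

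### 3.3 Sharpness

Exact dominance fails, and the rate in Theorem 3.1(i) cannot be improved.

**Proposition 3.2.** *Take two Bernoulli treatments with uniform priors and $\phi(y)=\min(y,3/4)$. For all large $T$, some rule $\delta$ satisfies*
$$
E\phi(v_\delta)\ge E\phi(v_G)+\frac{c}{T\log T}.
$$

*Proof.* See Appendix E.

**Example 1 (Dogmatic sources).** Treatment 0 has known mean $1/2$. Treatment 1 is Bernoulli, and two equally weighted sources are certain that its mean is $1/4$ and $3/4$, respectively. For $\phi(y)=\min(y,1/2)$, always assigning treatment 0 improves $E\phi(v_G)$ by at least $c\log T/T$ for large $T$ (see Appendix E). The only reason to experiment here is a state far above the status quo, whose extra payoff this PM ignores. Assumption 1 supplies favorable states arbitrarily close to the status quo. $\triangle$

## 4 Conclusions

Under Assumption 1, a patient PM can average her sources and follow the Gittins rule without first settling how averse she is to ambiguity or risk, within the classes above. Each of these criteria values any departure from that rule at a vanishing total amount.

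The results concern ex ante evaluation and an independent reference prior. They do not cover recursive preferences or a separate cost of running the experiment. Nor do they cover max-min over the finite list of sources itself, which is not a law-invariant set.

# Appendix

## A Notation and some definitions

Write $\ell=\log T$, $\varepsilon=\ell^{-4}$, $x_+=\max(x,0)$ and $x_-=(-x)_+$. The upper bounds in Section 3 are trivial for bounded $T$, so we take $T$ large. Assumption 1 implies three facts.

- **(F1)** $P_\theta$ is stochastically increasing in $\theta$, and each central moment is bounded on $\Theta$. The sample mean satisfies $P_\theta(|\bar Y_n-\theta|>z)\le2e^{-cnz^2}$ for $0<z\le1$.
- **(F2)** $\mu_d(\theta)\le Ce^{-c\theta^2}$.
- **(F3)** There is an increasing bi-Lipschitz map $\chi$ on $\Theta$ with the following property. Every posterior density of $\chi(\theta_d)$ lies between $cg$ and $Cg$, for some $g$ that is positive and log-concave on $\chi(\Theta)$. The constants do not depend on the data.

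For (F3), take $\chi$ to be the identity in (G) and (B), and the natural parameter in (E).

**The one-armed problem.** Fix a treatment and drop its label. The PM may retire at any time and receive $x$ per period. The loss of a stopping time $\tau\ge0$ is
$$
\begin{aligned}
L_x(\tau,\theta)&=T(\theta-x)_+-(\theta-x)E_\theta\langle\tau\rangle\\
&=(x-\theta)_+E_\theta\langle\tau\rangle+T(\theta-x)_+E_\theta\beta^\tau .
\end{aligned}
$$
Define
$$
r(x)=\inf_\tau E\,L_x(\tau,\theta),\qquad r^q(x)=\inf_\tau E\big[L_x(\tau,\theta)1\{\theta\le q\}\big].
$$

We use two classical results for priors with finite means (Gittins and Jones, 1974; Whittle, 1980).

1. The time $\tau(x)=\inf\{n:G_n\le x\}$ attains $r(x)$, and so does its version with strict inequality.
2. For independent priors, the Gittins rule maximizes $Ev_\delta$.

Give each treatment an infinite stream of outcomes. Let the $N_d$ be independent of each other and of everything else, with $P(N_d=n)=(1-\beta)\beta^n$ for $n\ge0$. Set
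$$
\Lambda_d=\min_{n\le N_d}G_{d,n},\qquad X_d=\max_{j\ne d}\Lambda_j,\qquad\lambda_d=\max_{j\ne d}\theta_j .
$$
Let $D$ be the lowest label that maximizes $\Lambda_d$. The next lemma restates Weber's (1992) argument.

**Lemma A.1.** *For any independent priors with finite means:*

1. *$T\,P(\Lambda_d>x\mid\theta,\text{streams})=\langle\tau_d(x)\rangle$.*
2. *$\sup_\tau E[(\theta_d-x)\langle\tau\rangle]=T\,E(\Lambda_d-x)_+$, and $E[\theta_d\mid\Lambda_d]=\Lambda_d$.*
3. *Under the Gittins rule, $P(D=d\mid\theta,\text{streams})=(1-\beta)\sum_t\beta^t1\{D_t=d\}$. Hence $v_G=E[\theta_D\mid\theta]$ and $Ev_G=E\max_d\Lambda_d$.*

*Proof.* (1) The event $\Lambda_d>x$ is the event $N_d<\tau_d(x)$.

(2) The supremum is convex in $x$, has subgradient $-E\langle\tau_d(x)\rangle$, and vanishes as $x\to\infty$. Integrating (1) gives the formula. The supremum also equals $T\,E[(\theta_d-x)1\{\Lambda_d>x\}]$. Therefore $E[(\theta_d-\Lambda_d)1\{\Lambda_d>x\}]=0$ for all $x$, which gives the second claim.

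(3) Mark each use of each treatment independently with probability $1-\beta$, so that use $N_d+1$ is the first marked use of $d$. The first marked instance is $t$ with probability $(1-\beta)\beta^t$. Suppose it uses $d$, and let $n\le N_d$ attain $\Lambda_d$. When $d$ was chosen with index $G_{d,n}$, any other $j$ had been used $m\le N_j$ times. Thus $\Lambda_d\ge G_{j,m}\ge\Lambda_j$, and the first inequality is strict if $j<d$. So $D=d$. The last claim follows from (2) and independence. ∎

## B Bounds for the one-armed problem

For $a>0$ let
$$
\omega_0(a)=a+a^{-1}\log(e+1/a),\qquad\omega(a)=\min\{Ta,\omega_0(a)\}.
$$
Note that $\int_0^1\omega\le C\ell^2$.

**Lemma B.1.** *For each $x$ and each $k\ge1$ there is a stopping time $\sigma_k\ge1$ such that*

- *$P_\theta(\sigma_k<\infty)\le e^{-k}$ for $\theta\ge x$;*
- *$aE_\theta\langle\sigma_k\rangle\le Ck\,\omega(a)$ for $\theta=x-a<x$.*

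*Proof.* Let $\bar\sigma^2$ bound the variance. At stage $j=0,1,\dots$, draw $\lceil16(k+j)\rceil$ fresh blocks of $\lceil4^{j+1}\bar\sigma^2\rceil$ outcomes. Stop if at least half of the block means are below $x-2^{-j}$.

By Chebyshev's inequality, a block mean misses $\theta$ by more than $2^{-j}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-2(k+j)}$. Summing over $j$ gives the first claim.

For $\theta=x-a$, let $j_0$ be the first stage with $2^{-j_0}<a/2$. Each stage $j\ge j_0$ fails to stop with probability at most $e^{-2}$, and stage $j$ has length at most $C(k+j)4^j$. Since $4e^{-2}<1$, we get $E_\theta\sigma_k\le C(k+j_0)4^{j_0}\le Ck\,\omega_0(a)/a$. Finally, $\langle\sigma_k\rangle\le T$. ∎

If a posterior $\tilde P$ has index at most $x$, then $\tilde E[(\theta-x)\langle\sigma_1\rangle]\le0$. Therefore
$$
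T\,\tilde E(\theta-x)_+\le C\,\tilde E[\omega(x-\theta);\,\theta<x].\tag{B.1}
$$

**Lemma B.2.** *We have $r(x)\le C\ell^3(1+|x|)^3e^{-cx_-^2}$ and $E(\Lambda-\theta)^2\le C\ell^5/T$. Each moment of $\Lambda$ is bounded uniformly in $T$.*

*Proof.* Use $\sigma_k$ with $k=\ell+x^2$. By (F2), its expected loss is at most
$$
Ck(\ell^2+|x|)e^{-cx_-^2}+e^{-x^2}E(\theta-x)_+ .
$$
This gives the first bound. Stopping at once also gives $r(x)\le CTe^{-cx^2}$ for $x>0$.

By Lemma A.1(1), $r(x)=T\,E[\,|\theta-x|;\ \theta<x<\Lambda\text{ or }\Lambda\le x<\theta\,]$. Hence $E(\Lambda-\theta)^2=(2/T)\int r\le C\ell^5/T$. The moment bounds follow from $\Lambda=E[\theta\mid\Lambda]$. ∎

The next lemma is the main estimate.

**Lemma B.3.** *There is a nonincreasing integrable $\Psi:(0,\infty)\to[0,\infty)$, not depending on $T$, such that for $x\in\Theta$ and $h\ge\varepsilon$,*
$$
r(x)-r^{x+h}(x)\le(1+|x|)^4\big[\Psi(\ell h)+CT^{-c}\big].
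$$

*Proof.* Let $q=x+h$. If $q\ge\sup\Theta$ there is nothing to prove, so assume $q\in\Theta$. Write $a=x-\theta$.

*Step 1: Extending the rule that knows the ceiling.* Let $\tau^q$ be the first time that the index, computed from the prior conditioned on $\theta\le q$, is at most $x$. On $\{\tau^q<\infty\}$, let $\tilde P$ be the posterior at $\tau^q$ under the *unconditioned* prior. Put
$$
\Gamma=\tilde E[\omega(a);a>0],\qquad B_1=T\tilde E[\theta-x;\,x<\theta\le q],\qquad B_2=T\tilde E[\theta-x;\,\theta>q].
$$
Then $r^q(x)=E[a_+\langle\tau^q\rangle]+E[\beta^{\tau^q}B_1]$. Applying (B.1) to $\tilde P(\cdot\mid\theta\le q)$ gives $B_1\le C\Gamma$.

At $\tau^q$, a PM who does not know the ceiling can stop, with posterior loss $B_1+B_2$. She can also run $\sigma_k$ on fresh outcomes, with posterior loss at most $B_1+Ck\Gamma+e^{-k}B_2$. Thus
$$
r(x)-r^q(x)\le E[\beta^{\tau^q}H],\qquad H=\min\Big\{B_2,\ \inf_{k\ge1}\big(Ck\Gamma+e^{-k}B_2\big)\Big\}.\tag{B.2}
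$$

*Step 2: Bounding $H$ by the slope of the posterior.* Let $u=\chi(\theta)-\chi(x)$ and $h'=\chi(q)-\chi(x)$. Take $g$ from (F3), viewed as a function of $u$. Let $-s$ be a supergradient of $\log g$ at $h'/2$.

Suppose $s>0$. Then $g(u)e^{su}$ is nonincreasing for $u\ge h'/2$, so
$$
\frac{B_2}{B_1}\le C\,\frac{\int_{h'}^\infty ue^{-su}\,du}{\int_{h'/2}^{h'}ue^{-su}\,du}\le C\big(1+(sh')^{-2}\big)e^{-sh'/2}.
$$
In (B.2), use $B_2$ if $sh'\ge1$, and $k=1+2\log(1/(sh'))$ otherwise. This gives
$$
H\le C\,\Gamma F(sh'),\qquad F(z)=e^{-z/2}\log(e+1/z).\tag{B.3}
$$
The function $F$ is decreasing and integrable on $(0,\infty)$. For any sign of $s$, the choice $k=2\ell$ gives
$$
H\le C\ell\,\Gamma+\tilde E|a|/T.\tag{B.4}
$$

*Step 3: The slope is large.* Let
$$
\mathcal N=\{\theta:\ 0<a\le T^{1/8},\ \ s(|u|+h')\le\ell/4\}.
$$
For a point of $\mathcal N$ and any $u'\in(0,h'/2]$, concavity gives $g(u)\le g(u')e^{s(u'-u)}\le T^{1/4}g(u')$. Multiply by $u'$ and integrate over $u'$. Since $h'\ge c\varepsilon$, the posterior density on $\mathcal N$ is at most
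$$
CT^{-3/4}\varepsilon^{-2}B_1\le CT^{-3/4}\ell^8\,\Gamma .
$$
Also $\int_0^{T^{1/8}}\omega\le CT^{1/4}$. So $\mathcal N$ contributes at most $\Gamma/2$ to $\Gamma$ when $T$ is large. It follows that $\Gamma\le4\max(\Gamma_1,\Gamma_2)$, where
$$
\Gamma_1=\tilde E[\omega(a);\ a>0,\ s(|u|+h')>\ell/4],\qquad\Gamma_2=\tilde E[\omega(a);\ a>T^{1/8}].
$$

If $\Gamma_1>\Gamma_2$, then $s>0$, and $sh'\ge c\ell h/(a+h)$ on the event defining $\Gamma_1$. In this case we use (B.3). Otherwise we use (B.4) and $\Gamma_2\le CT^{-1/8}\tilde Ea^2$. In both cases,
$$
H\le C\,\tilde E\Big[\omega(a)F\Big(\frac{c\ell h}{a+h}\Big);\,a>0\Big]+C\ell T^{-1/8}\,\tilde E[1+a^2].
$$

*Step 4: Returning to the prior.* The right side is the posterior mean of a fixed nonnegative function of $\theta$. By the tower property, $E[\beta^{\tau^q}H]$ is at most the prior mean of that function.

Now $F(c\ell h/(a+h))\le F(c\ell h/(2a))+F(c\ell/2)$. The second term contributes at most $CT^{-c}(1+|x|)$. For the first term, (F2) gives $\mu(x-a)\le C(1+|x|)^4(1+a)^{-4}$. The lemma therefore holds with
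$$
\Psi(z)=C\int_0^\infty\omega_0(a)\,F\Big(\frac{cz}{2a}\Big)(1+a)^{-4}\,da .
$$
This function is nonincreasing, and $\int_0^\infty\Psi=C\int_0^\infty a\,\omega_0(a)(1+a)^{-4}da<\infty$. ∎

## C Appendix for Section 3.1

If $q\le\inf\Theta$, Proposition 3.1 is trivial. If $q\ge\sup\Theta$, it follows from the Gittins theorem. So fix $q\in\Theta$ and let $A=\{\theta^*\le q\}$.

Given $A$, the means are independent, with priors $\mu_d(\cdot\mid\theta_d\le q)$. Let $\delta^q$, $G^q_{d,n}$ and $\Lambda_d^q$ be the objects built from these priors, using the same streams and the same $N_d$. Write $v_q$ for $v_{\delta^q}$.

Given the other treatments, $\{D=d\}$ is either $\{\Lambda_d>X_d\}$ or $\{\Lambda_d\ge X_d\}$. Using the corresponding version of $\tau_d(x)$, define
$$
e_d(x)=E\big[L_x(\tau_d(x),\theta_d)1\{\theta_d\le q\}\big]-r_d^q(x).
$$
Both versions attain $r_d(x)$, so
$$
r_d(x)-r_d^q(x)=e_d(x)+E\big[L_x(\tau_d(x),\theta_d)1\{\theta_d>q\}\big].\tag{C.1}
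$$
Both terms on the right are nonnegative.

**Lemma C.1.** *Let $\Xi=\max(\Lambda_D^q,X_D)-\max_d\Lambda_d^q$. Then $\Xi\ge0$ and*
$$
T\sup_\delta E[(v_\delta-v_G)1_A]=\sum_dE\big[e_d(X_d)1\{\lambda_d\le q\}\big]-T\,E[\Xi1_A].
$$
*The supremum is attained by $\delta^q$.*

*Proof.* We first show $G^q_{d,n}\le G_{d,n}$. Clearly $G^q_{d,n}\le q$. If $x=G_{d,n}<q$, then for every $\tau\ge1$,
$$
E_n[(\theta_d-x)\langle\tau\rangle1\{\theta_d\le q\}]\le E_n[(\theta_d-x)\langle\tau\rangle]\le0,
$$
so $G_{d,n}^q\le x$. Hence $\Lambda^q_d\le\Lambda_d$ for all $d$, and $\Xi\ge0$.

By the Gittins theorem and Lemma A.1, applied given $A$,
$$
\sup_\delta E[v_\delta1_A]=E[v_q1_A]=E[1_A\max_d\Lambda_d^q].
$$
Next, $\theta_D=X_D+\sum_d(\theta_d-X_d)1\{D=d\}$. Condition on the means, streams and $N_j$ of all treatments $j\ne d$. Lemma A.1(1)–(2) then gives
$$
T\,E[(\theta_d-X_d)1\{D=d\}1_A]=T\,E[(\Lambda_d^q-X_d)_+1_A]-E[e_d(X_d)1\{\lambda_d\le q\}].
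$$
For $d\ne D$ we have $\Lambda^q_d\le\Lambda_d\le X_d$. Therefore $X_D+\sum_d(\Lambda_d^q-X_d)_+=\max(\Lambda_D^q,X_D)$. Summing over $d$ and using $E[v_G1_A]=E[\theta_D1_A]$ proves the identity. ∎

**Proof of Proposition 3.1.** By Lemma C.1 it suffices to bound $E[e_d(X_d)1\{\lambda_d\le q\}]$. By (C.1), $e_d\le r_d-r^q_d\le r_d$. The density of $\lambda_d$ is at most $Ce^{-c\lambda^2}$. We consider three events.

- If $|X_d-\lambda_d|\le\varepsilon$ and $q-\lambda_d\ge2\varepsilon$, then $q-X_d\ge(q-\lambda_d)/2\ge\varepsilon$. Also $X_d\in\Theta$, since an index is at least the posterior mean. By Lemma B.3, the contribution is at most $C\int_0^\infty\Psi(\ell z/2)\,dz+CT^{-c}\le C/\ell$.
- If $|X_d-\lambda_d|\le\varepsilon$ and $0\le q-\lambda_d<2\varepsilon$, Lemma B.2 bounds the contribution by $C\ell^3\varepsilon=C/\ell$.
- The event $|X_d-\lambda_d|>\varepsilon$ has probability at most $C\ell^5/(T\varepsilon^2)$. By Lemma B.2 and the Cauchy–Schwarz inequality, it contributes at most $C\ell^{10}T^{-1/2}$. ∎

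## D Appendix for Section 3.2

Proposition 3.1 handles the states below the kink of $\min(\cdot,q)$. The next lemma handles those above it. Under $\delta^G$, let
$$
\hat v=(1-\beta)\sum_t\beta^t\theta_{D_t}=\sum_dp_d\theta_d,\qquad p_d=P(D=d\mid\theta,\text{streams}).
$$

**Lemma D.1.** *For every $q$,*
$$
\text{(a)}\ \ T\,E[\theta^*-\hat v;\ q<\theta^*\le q+5\varepsilon]\le \frac C\ell,\qquad
\text{(b)}\ \ T\,E[(q+2\varepsilon-\hat v)_+;\ \theta^*>q+5\varepsilon]\le\frac C\ell .
$$

*Proof.* For a pair with $\theta_d<\theta_j$, let $\Delta=\theta_j-\theta_d$, $w=\min(\Delta,1)$ and $x_d=\theta_d+w/2$. If $D=d$, then $\Lambda_d>x_d$ or $\Lambda_j\le x_d$. Hence
$$
p_d\le\langle\tau_d(x_d)\rangle/T+\beta^{\tau_j(x_d)}.\tag{D.1}
$$
We apply this with $j$ the best treatment.

*Step 1: Abandoning the better treatment.* We claim that for each pair,
$$
T\,E\big[\Delta\,\beta^{\tau_j(x_d)};\ \theta_j>q,\ \theta_d<\min(\theta_j,\,q+5\varepsilon)\big]\le C/\ell.\tag{D.2}
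$$
For fixed $\theta_j$, the map $\theta_d\mapsto x_d$ has slope in $[1/2,1]$ and moves points by at most $1/2$. Changing variables from $\theta_d$ to $x=x_d$ therefore gives a density at most $Ce^{-cx^2}$.

On the event in (D.2) we have $\Delta\le2(\theta_j-x)$. We also have $\theta_j-x>q-x$ and $\theta_j-x\ge x-\theta_d>x-q-5\varepsilon$. So the left side of (D.2) is at most
$$
C\int_\Theta e^{-cx^2}\,T\,E\big[(\theta_j-x)\beta^{\tau_j(x)};\ \theta_j-x>(|x-q|-5\varepsilon)_+\big]\,dx .
$$
If $|x-q|\ge10\varepsilon$, put $h=|x-q|/2$. By (C.1) with ceiling $x+h$, the factor $T\,E[\cdots]$ is at most $r_j(x)-r_j^{x+h}(x)$. For the remaining $x$ it is at most $r_j(x)$. Lemmas B.2 and B.3 now give (D.2).

*Step 2: Exploring the worse treatment.* For any $y$, the definition of the index gives $G_n\le y+T\,E_n(\theta-y)_+$. Take $y=\bar Y_n+\ell/\sqrt n$ with $\ell^2\le n\le T$. By (F1) and the Cauchy–Schwarz inequality, $E(\theta-y)_+\le Ce^{-c\ell^2}$.

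Markov's inequality, (F1), (F2) and a union bound give an event $\Omega$, with $P(\Omega^c)\le Ce^{-c\ell^2}$, on which
$$
|\theta_d|\le\ell\quad\text{and}\quad G_{d,n}\le\theta_d+3\ell/\sqrt n\qquad\text{for all $d$ and all }\ell^2\le n\le T .
$$
Taking $n=\lceil36\ell^2/w^2\rceil$ when this is at most $T$, we obtain on $\Omega$
$$
\langle\tau_d(x_d)\rangle\le\min\{T,\ 37\ell^2/w^2\}.\tag{D.3}
$$
Both integrands in the lemma are at most $\theta^*-\min_d\theta_d$. So $\Omega^c$ contributes at most $CTe^{-c\ell^2}$.

*Step 3: Part (a).* We have $\theta^*-\hat v=\sum_{d\ne j}\Delta\,p_d$. The second term of (D.1) is handled by (D.2). The joint density of $(\theta_j,\Delta)$ is at most $Ce^{-c\Delta^2}$. By (D.3), the first term contributes at most
$$
C\varepsilon\int_0^\infty\Delta\min\{T,37\ell^2/w^2\}\,e^{-c\Delta^2}d\Delta\le C\varepsilon\ell^3=C/\ell .
$$

*Step 4: Part (b).* We have
$$
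q+2\varepsilon-\hat v\le-\varepsilon+\sum_{d:\ \theta_d<q+3\varepsilon}\Delta\,p_d .
$$
On $\Omega\cap\{\theta^*>q+5\varepsilon\}$, every treatment in the sum has $2\varepsilon<\Delta\le2\ell$. By (D.3), the first terms of (D.1) add at most $C\ell^3/(T\varepsilon^2)\le\varepsilon$ to the sum, which is offset by $-\varepsilon$. The second terms are handled by (D.2). ∎

**Proof of Theorem 3.1.** Up to an additive constant, $\phi$ is a mixture of the identity and the functions $\min(\cdot,q)$, with total weight at most one. For the identity the result is the Gittins theorem. It thus suffices to treat $\phi(y)=\min(y,q+\varepsilon)$ for arbitrary $q$.

Under any rule, generate $Y_t$ as a quantile of $P_{\theta_{D_t}}$ at an independent uniform variable. Let $Y_t^*$ be the same quantile of $P_{\theta^*}$, and set $\Pi^*=(1-\beta)\sum_t\beta^tY_t^*$. By (F1), $\Pi_\delta\le\Pi^*$. The law of $\Pi^*$ does not depend on the rule.

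Let $(W_\delta,W^*)$ denote $(v_\delta,\theta^*)$ for part (i) and $(\Pi_\delta,\Pi^*)$ for part (ii). In both cases $Z_\delta=W^*-W_\delta$ satisfies
$$
Z_\delta\ge0,\qquad E[Z_\delta\mid\theta]=\theta^*-v_\delta,\qquad EZ_\delta^2\le C .
$$
Given $\theta$, both $\Pi^*-\theta^*$ and $\Pi_G-\hat v$ are sums of martingale differences with weights $(1-\beta)\beta^t$. By (F1) and Burkholder's inequality, their eighth moments are at most $CT^{-4}$.

For the competing rule,
$$
\phi(W^*)-\phi(W_\delta)\ge Z_\delta1\{\theta^*\le q\}-Z_\delta1\{W^*-\theta^*>\varepsilon\}.
$$
The last term has mean at most $C\varepsilon^{-4}T^{-2}$. For the Gittins rule,
$$
\phi(W^*)-\phi(W_G)\le Z_G1\{\theta^*\le q+5\varepsilon\}+(q+\varepsilon-W_G)_+1\{\theta^*>q+5\varepsilon\}.
$$
The mean of the last term is at most
$$
E[(q+2\varepsilon-\hat v)_+;\ \theta^*>q+5\varepsilon]+C\varepsilon^{-7}T^{-4}.
$$
In part (i) this follows from Jensen's inequality, since $v_G=E[\hat v\mid\theta]$. In part (ii) it follows from the eighth-moment bound.

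Subtracting and applying Lemma D.1, we get
$$
E\phi(W_\delta)-E\phi(W_G)\le E[(v_\delta-v_G)1\{\theta^*\le q\}]+\frac{C}{T\ell}.
$$
Proposition 3.1 completes the proof. ∎

**Proof of Corollary 3.1.** We use the standard quantile representation (see Kusuoka, 2001). If $W$ is integrable with quantile function $Q$, then for $\alpha\in(0,1]$,
$$
\int_0^\alpha Q=\sup_q\{E\min(W,q)-(1-\alpha)q\}.
$$
Theorem 3.1 therefore gives $\int_0^\alpha Q_\delta\le\int_0^\alpha Q_G+C/(T\ell)$ for either payoff. This proves (3).

For (1), use the quantiles of $v_\delta$ and $v_G$. Take $\pi\le K\mu$, and let $z$ be the nonincreasing rearrangement of $d\pi/d\mu$ on $(0,1)$. The rearrangement inequality gives $E_\pi v_G\ge\int zQ_G$. Since $\mu$ is atomless, there is a prior $\pi'$ whose density has the same law and for which $E_{\pi'}v_\delta=\int zQ_\delta$. Now $z$ is a mixture of indicators of intervals $(0,\alpha]$ with total weight at most $K$. Hence
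$$
U(\delta)\le\int zQ_\delta+J(\pi)\le E_\pi v_G+J(\pi)+\frac{CK}{T\ell}.
$$
Taking the infimum over $\pi$ proves (1).

For (2), the worst-case density for $\delta^G$ is proportional to $e^{-bv_G}$. It is at most $e^{b|\Theta|}$, where $|\Theta|$ is the length of $\Theta$. With a KL penalty, $b$ is fixed. With a ball of radius $\rho$, $b$ is chosen so that the divergence equals $\rho$.

Since $\theta^*$ is atomless, some $b_0$ makes the divergence of the tilt $e^{-b_0\theta^*}$ exceed $\rho$. By Lemmas A.1 and B.2, $v_G\to\theta^*$ in $L^1(\mu)$. So for large $T$ the required $b$ exists and is less than $b_0$. In both cases (1) applies. ∎

## E Appendix for Section 3.3

**Proof of Proposition 3.2.** Let $q=3/4$ and use the notation of Appendix C.

*Step 1: For a small constant $\eta>0$, we have $e_d(x)\ge c$ whenever $0\le q-x\le\eta/\ell$.* Let $\tau=\tau_d(x)$, in either version. Under the unconditioned posterior, put
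$$
a_n=E_n(x-\theta)_+,\qquad B_n=T\,E_n[\theta-x;\,x<\theta\le q],\qquad\bar B_n=T\,E_n(\theta-x)_+ .
$$
Count only losses on $\{\theta\le q\}$. Stopping at $n$ then loses $B_n$, while continuing loses at least $a_n$. If $\tau'$ is the first $n$ with $B_n\le a_n-1/10$, it follows that
$$
e_d(x)\ge\tfrac1{10}E[\beta^{\tau'};\,\tau'<\tau].
$$

Consider the event that $\bar Y_n\le1/2$ for all $n\ge1$. Its probability is positive and does not depend on $T$. On this event $a_n\ge1/5$. By Hoeffding's inequality, the posterior density on $[0.6,1]$ is at most $(n+1)e^{-n/50}$. The index is below $x$ once $\bar B_n<a_n$, so $\tau\le C\ell$.

The posterior density on $[x,7/8]$ is at least $8^{-n}$, and $\omega\le C\sqrt{T\ell}$ on $(0,1]$. So (B.1) forces $\tau\ge c\ell$. The upper bound on the density now gives $E_\tau[\omega(x-\theta);\theta<x]\le C$. A second use of (B.1) gives $\bar B_\tau\le C$.

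On $[x,7/8]$, the log posterior density at time $\tau$ has slope at most $8\tau$ in absolute value. Comparing $[x,q]$ with $[x,x+1/\tau]$, we get
$$
B_\tau\le e^8\tau^2(q-x)^2\bar B_\tau\le C\eta^2 .
$$
One observation multiplies the posterior density on $[x,q]$ by at least $1/4$. Hence $B_{\tau-1}\le4B_\tau\le1/10$ for small $\eta$. So $\tau'<\tau\le C\ell$ on the event, which proves the claim.

*Step 2: The rule $\delta^q$ gains $c/\ell$ on $A$.* By Lemma B.2,
$$
P(q-\eta/\ell\le X_d\le q,\ \lambda_d\le q)\ge c/\ell .
$$
The sum in Lemma C.1 is therefore at least $c/\ell$.

With two treatments, $E[\Xi1_A]=\int p(x)^2dx$, where $p(x)=P(\Lambda^q\le x<\Lambda,\ \theta\le q)$. Splitting according to whether $|\theta-x|\le z$ gives
$$
p(x)\le\inf_{z>0}\Big\{2z+\frac{r(x)+r^q(x)}{Tz}\Big\}\le C\ell^{3/2}T^{-1/2}.
$$
The same bound holds for the probability that $q$ separates $\theta$ and $\Lambda$. Lemma A.1(2), applied to both priors, and the Cauchy–Schwarz inequality give
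$$
\int p=E[(\Lambda-\Lambda^q)1\{\theta\le q\}]=E\big[(\Lambda-\theta)(1\{\theta\le q\}-1\{\Lambda\le q\})\big]\le C\ell^4T^{-3/4}.
$$
Thus $T\,E[\Xi1_A]=o(1/\ell)$, and $T\,E[(v_q-v_G)1_A]\ge c/\ell$.

*Step 3: Protecting the states above $q$.* Let $\delta$ choose between $\delta^G$ and $\delta^q$ by one fair coin toss. On $A$, we have $\phi(v_\delta)-\phi(v_G)=(v_q-v_G)/2$. On $A^c$ the difference is at least $-(q-v_\delta)_+$. It remains to show $T\,E[(q-v_\delta)_+;A^c]=o(1/\ell)$.

For any prior, the index is nondecreasing in the number of successes. Indeed, replacing a success by a failure multiplies the posterior by a decreasing function. If this function is normalized to equal one at $x$, the multiplication lowers every $E_n[(\theta-x)\langle\tau\rangle]$. Hence $P_\theta(\Lambda>x)$ and $P_\theta(\Lambda^q>x)$ are nondecreasing in $\theta$.

Let $\theta_j=\theta^*=q+z$ with $z>0$, and let $d$ be the other treatment. Put $a=\theta_j-\theta_d$ and $x=\theta_d+a/2$. By monotonicity and the formula for $r$ in the proof of Lemma B.2, each of $P_{\theta_d}(\Lambda_d>x)$ and $P_{\theta_j}(\Lambda_j\le x)$ is at most $8r(x)/(Ta^2)$. Therefore
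$$
\theta^*-v_G\le m(\theta_j-\theta_d),\qquad m(a)=\min\{a,\ C\ell^3/(Ta)\}.
$$
The same argument for $\delta^q$, on the interval $[\theta_d,q]$, gives $q-v_q\le m(q-\theta_d)$, where $m(a)=0$ for $a\le0$. Consequently
$$
2(q-v_\delta)_+\le\big(m(\theta_j-\theta_d)-z/2\big)_++\big(m(q-\theta_d)-z/2\big)_+ .
$$
Integrate over $z$, holding the argument of $m$ fixed. This bounds the mean by $C\int_0^1m^2\le C(\ell^3/T)^{3/2}$, as required. ∎

**Proof of the claim in Example 1.** Inequality (B.1) uses only the variance bound, so it applies here with $x=1/2$. Treatment 1 is thus abandoned only when the posterior probability of $\theta_1=3/4$ is at most $C/T$. After $n$ outcomes this probability is at least $3^{-n}/2$. The Gittins rule therefore assigns treatment 1 to the first $c\ell$ subjects.

When $\theta_1=1/4$, this gives $v_G\le1/2-c\ell/T$. In the other state $\phi(v_G)\le1/2$. Always assigning treatment 0 yields $1/2$ in both states. ∎
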